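\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gt}{\widetilde{G}}

\title{Estimating monotone multi-step spillovers from one imprecisely measured sparse network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect of a friend of a friend may be a spillover that traveled two steps, or a direct effect along a link that the survey missed. We study when one experiment and one noisy network can separate the two, with no parametric model of outcomes or of the network. We assume Bernoulli assignment, bounded degrees and outcomes, and monotone spillovers that travel at most $L$ steps. Link errors are independent, false links are sparse, and true links are missed at a common unknown rate bounded away from one. We construct confidence intervals for mean outcomes under counterfactual policies that are valid in finite samples on every such network. Their length is governed by two cut sizes. Suppose that it takes $m$ missed links to bias the Horvitz--Thompson estimator, and that a non-vanishing amount of influence per subject can be pushed to a fixed distance beyond $L$ by deleting $k$ links per pair. With $N$ subjects, the expected length is then $O(N^{-\min(m,k)/(2k)})$. We prove a matching lower bound on each network where fewer than $k$ deletions can break the range only by detaching a bounded group and $m$ deletions cause non-vanishing bias. The lower bound is for non-degenerate binary outcomes, a positive miss rate, uniform false links and no side information. Every rational exponent in $(0,1/2]$ occurs.
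\end{abstract}

\onehalfspacing

\section{Introduction}\label{sec:intro}

Information and behavior often travel beyond a treated person's immediate contacts. Studies of microfinance \citep{banerjee2013}, weather insurance \citep{cai2015} and health education \citep{airoldi2024} all examine transmission over more than one link. How far an effect travels, and how large it is in total, determine what would happen if a program were expanded.

Both questions are usually answered with a single survey of the network, and surveys miss links. A missed link makes an exposed subject look unexposed. It also makes a direct contact look like a friend of a friend. The network data alone cannot reveal how often this happens, since any recorded graph could be a perfect measurement of itself.

\citet{hardy2019} propose to let the experiment's outcomes inform the error rates. They fit a mixture model over latent exposure conditions, and prove that it is identified when outcomes are Gaussian and linear in degree. Their method requires the researcher to supply the distribution of true degrees. It is limited to first-order spillovers and does not cover a single binary outcome. This leaves open whether the experiment itself carries the necessary information, once the parametric model and the degree distribution are taken away.

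We answer this question for monotone spillovers of any finite range $L$, on networks of bounded degree, under Bernoulli assignment and independent link errors with a common miss rate. Subjects more than $L$ steps apart in the true network cannot affect each other. Any effect measured at a greater distance is therefore a placebo effect produced by missed links. We can compute how this placebo effect would grow if further links were deleted at random. The resulting curve is a polynomial, so it can be continued backwards, toward a network with fewer missed links than the one recorded. We stop where the placebo effect vanishes, and evaluate the similarly continued Horvitz--Thompson estimator there.

Our main result is that the precision available is set by two integers. The first, $m$, is the number of missed links needed to bias the Horvitz--Thompson estimator. The second, $k$, is the number needed to push an influential pair out of range while leaving a detour of bounded length between them. When each event is possible for a non-vanishing amount of influence per subject, the shortest valid intervals have expected length of order
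\[
N^{-\min(m,k)/(2k)}\quad\text{for a policy mean},\qquad N^{-1/(2k)}\quad\text{for the miss rate}.
\]
One procedure attains these rates without knowing $m$ or $k$, and it keeps its coverage on networks with no detours (Proposition~\ref{prop:upper}). The lower bound holds network by network, provided that fewer than $k$ deletions can break the range only by detaching a group of bounded size (Proposition~\ref{prop:lower}). It is proved for non-degenerate binary outcomes, a positive miss rate and uniform false links, with no information beyond the recorded network, treatments and outcomes. If no detours exist, the same bound shows that valid intervals cannot shrink.

The root-$N$ rate is thus available whenever a single deletion can force a detour. For first-order spillovers it suffices that a positive amount of influence per subject runs along links whose endpoints share a friend. \citet{jackson2012} find such links to be common in Indian villages. Detours also make it possible to learn the range itself, as long as influence at the outermost distance does not vanish (Proposition~\ref{prop:range}).

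Two literatures are closest. The first corrects for errors in measured networks. \citet{chang2022} show that one noisy graph does not in general determine the error rates, and use three replicates when both rates are unknown. \citet{li2021} build first-order causal estimators on those replicates. \citet{zhang2020} obtains nonparametric identification of first-order effects from two network measures. \citet{lewbel2025} treat a linear model using two measures, or independent reports from the two ends of each link. \citet{li2026} correct an estimator of the first-order indirect effect for randomly missing links when the sampling probability is known. \citet{hayes2026} need only one measurement, in a linear-in-means model on a fairly dense low-rank network. We use one undirected report per pair, unknown error rates, an arbitrary fixed network of bounded degree and nonparametric responses. To our knowledge, neither identification nor optimal rates were known in this setting.

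The second literature concerns higher-order spillovers. \citet{athey2018} test for them, and \citet{xu2026} estimate them by distance, with distances taken from the observed network. \citet{egami2021} use distant peers as negative controls for confounding. We use them as negative controls for measurement error.

Several of our tools are borrowed. Adding noise and extrapolating back is the simulation-extrapolation idea of \citet{cook1994} and \citet{kuchenhoff2006}, where the noise level is known or estimated separately. The exact polynomial form is an instance of inverse probability weighting for sampled subgraphs \citep{frank1978}. Rates of the form $N^{-1/(2k)}$ are familiar from parametric models with singular information \citep{rotnitzky2000}. The lower bound uses the testing argument of \citet{low1997} and the mixture calculation of \citet{ingster2003}. Its central step hides altered observations among anonymous unaltered ones, as in the analysis of shuffling by \citet{balle2019}.

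Section~\ref{sec:model} sets out the model, and Section~\ref{sec:bias} describes what missed links do to standard statistics. Section~\ref{sec:method} contains the method and the main results. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendices.

Throughout, subjects are indexed by $i\in\{1,\dots,N\}$. Treatments $t_i$ are independent Bernoulli variables with known mean $\pi\in(0,1)$, and $y_i$ is the observed outcome. A network is an undirected simple graph, identified with its set of links. We write $d_A(i,j)$ for distance in a network $A$, with $d_A(i,j)=\infty$ if no path exists. The true network $G$ is fixed and unobserved. The data are $(\Gt,t,y)$, where $\Gt$ is the recorded network. The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed parameters in the assumptions and in the statement at hand, and never on $N$ or on the particular network.

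\section{Multi-step spillovers in experiments}\label{sec:model}

\subsection{Finite-range exposure model}

Let $y_i=Y_i(t,U_i)\in[0,1]$, where the shocks $U_i$ are independent of each other and of $t$. The shocks may be degenerate, so fixed potential outcomes are included. Let $f_i(t)$ be the mean of $Y_i(t,U_i)$ over $U_i$.

\begin{assumption}\label{as:outcome}
All degrees in $G$ are at most $D\ge1$. For an integer $L\geq1$, each $Y_i$ depends on $t$ only through the $t_j$ with $d_G(i,j)\le L$. Each $f_i$ is nondecreasing in $t_j$ for every $j\ne i$.
\end{assumption}

Responses may differ arbitrarily across subjects and may be related to network position in any way. The assumption covers $L$ rounds of simple or complex contagion from treated seeds, with arbitrary fixed thresholds and transmission indicators. Uniformly negative spillovers are handled by replacing $y_i$ with $1-y_i$.

Fix $z\in\{0,1\}$ and $a\in[0,1]$. Let $\mu_i$ be the mean of $f_i$ when $t_i=z$ and everyone else is treated independently with probability $a$. Our target is the policy mean
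\[
\mu=\frac1N\sum_{i=1}^N\mu_i .
\]
Direct, indirect and total effects are differences of such means. In the four-condition model of \citet{aronow2017}, the choices $z,a\in\{0,1\}$ give the four exposure means, with isolated subjects always counted as not indirectly exposed.

For $j\neq i$, define the marginal effect
\[
\beta_{ij}=\E[y_i\mid t_j=1]-\E[y_i\mid t_j=0]\ \ge 0 .
\]
We call $j$ an \emph{influencer} of $i$ if $\beta_{ij}>0$. By monotonicity, this holds exactly when $f_i$ depends on $t_j$.

\subsection{Measurement model}

\begin{assumption}\label{as:noise}
Pairs are recorded in $\Gt$ independently of each other and of $(t,U)$. Each link of $G$ is recorded with probability $r=1-p\ge r_0$, where $r_0\in(0,1)$. Each other pair $e$ is recorded with probability $q_e\le r/2$, and the $q_e$ at any one subject sum to at most $\lambda$.
\end{assumption}

The miss rate $p$ and the probabilities $q_e$ are unknown. Constant $q_e$ gives the undirected, sparse version of the error model in \citet{hardy2019}. Our assumption also lets false links concentrate within villages or among friends of friends. The researcher knows the bounds $D$, $\lambda$ and $r_0$, and knows the bound $L$ except in Proposition~\ref{prop:range}. A \emph{population} is a choice of network, responses and error probabilities that satisfies both assumptions.

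\section{Characterizing bias and placebo effects under mismeasurement}\label{sec:bias}

A researcher who took a network $A$ to be correct would use the Horvitz--Thompson estimator
\begin{equation}\label{eq:HT}
\widehat\mu[A]=\frac1N\sum_{i=1}^N y_i\,\frac{\one\{t_i=z\}}{\Prob(t_i=z)}\prod_{j:\,1\le d_A(i,j)\le L}\left(\frac{a\,t_j}{\pi}+\frac{(1-a)(1-t_j)}{1-\pi}\right).
\end{equation}
Let $\mu_i[A]$ be the expectation of the $i$th summand. It is the mean of $f_i$ when $t_i=z$, the other subjects within $A$-distance $L$ are treated with probability $a$, and the rest are treated with probability $\pi$. By monotonicity, $\mu_i-\mu_i[A]$ is zero or has the sign of $a-\pi$. Its size $\delta_i(A)=|\mu_i-\mu_i[A]|$ cannot increase when the $L$-step neighborhood of $i$ grows, and it is zero if $A\supseteq G$.

The same researcher would measure the total spillover at distance $\ell$ by
\begin{equation}\label{eq:placebo}
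\widehat h_\ell[A]=\frac1N\sum_{i=1}^N y_i\sum_{j:\,d_A(i,j)=\ell}\frac{t_j-\pi}{\pi(1-\pi)} ,
\end{equation}
a distance-specific version of the estimator in \citet{hu2022}. Its expectation is $N^{-1}\sum_{i\ne j}\beta_{ij}\one\{d_A(i,j)=\ell\}$. For $\ell>L$ this is a placebo statistic.

Two quantities describe how sensitive these statistics are to the removal of a set $R\subseteq G$ of links:
\begin{align}
B_m&=\frac1N\sum_{i=1}^N\ \max_{|R|\le m}\delta_i(G\setminus R),\label{eq:B}\\
S_{k,\ell}&=\frac1N\sum_{i\ne j}\beta_{ij}\,\one\{d_{G\setminus R}(i,j)=\ell\text{ for some $R$ with }|R|\le k\}.\label{eq:S}
\end{align}
Thus $B_m$ is the average bias that $m$ missed links can cause, and $B_0=0$ always. The quantity $S_{k,\ell}$ is the influence per subject that $k$ missed links can move to distance $\ell$. In both, the set $R$ may differ from term to term.

For $s\in[0,1]$, let $G_s$ be a random network, independent of $(t,U)$, that contains each link of $G$ with probability $s$ and each other pair $e$ with probability $sq_e/r$, all independently. Then $G_r$ has the law of $\Gt$, and $G_1\supseteq G$. Define the polynomials
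\[
\bar\mu(s)=\E\,\widehat\mu[G_s],\qquad \bar h_\ell(s)=\E\,\widehat h_\ell[G_s].
\]

\begin{prop}\label{prop:bias}
Under Assumptions~\ref{as:outcome} and~\ref{as:noise}, the following hold for $s\in(0,1]$ and integers $m,\ell\ge1$ and $k\ge0$.
\begin{enumerate}
\item[(a)] If $B_{m-1}=0$, then $|\bar\mu(s)-\mu|\le C(1-s)^m$. In particular, $\bar\mu(1)=\mu$ always.
\item[(b)] The function $s^{-\ell}\bar h_\ell(s)$ is nonincreasing. If $\ell>L$, then $\bar h_\ell(1)=0$.
\item[(c)] We have $s^{-\ell}\bar h_\ell(s)\ge c\,S_{k,\ell}\,(1-s)^k$, with $0^0=1$.
\end{enumerate}
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:bias}.
\end{proof}

Taking $s=r$ shows that the uncorrected estimator has bias $O(p^m)$, while the placebo effect is at least of order $S_{k,\ell}\,p^k$. The ratio of these two orders determines our rates.

\section{Extrapolation Method for Network Spillovers}\label{sec:method}

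\subsection{Extrapolated Statistics}

For either statistic $\widehat T\in\{\widehat\mu,\widehat h_\ell\}$, define
\begin{equation}\label{eq:extrap}
\widehat T(x)=\sum_{A\subseteq\Gt}x^{|A|}(1-x)^{|\Gt|-|A|}\,\widehat T[A].
\end{equation}
For $x\in[0,1]$, this is the average of the statistic when each recorded link is kept with probability $x$. The thinned network has the law of $G_{rx}$, so
\begin{equation}\label{eq:mean}
\E\,\widehat\mu(x)=\bar\mu(rx),\qquad \E\,\widehat h_\ell(x)=\bar h_\ell(rx).
\end{equation}
Both sides are polynomials, so \eqref{eq:mean} holds for every $x$. In particular, $\widehat\mu(1/r)$ is exactly unbiased, whatever the false-link probabilities are. It remains to locate $1/r$ in the interval $[1,1/r_0]$.

The simplest case has a familiar form. If $i$ and $j$ have $n_{ij}$ common neighbors in $\Gt$, then
\[
\widehat h_2(x)=\frac1N\sum_{i\ne j}\frac{y_i(t_j-\pi)}{\pi(1-\pi)}\,\bigl(1-x\one\{ij\in\Gt\}\bigr)\bigl(1-(1-x^2)^{n_{ij}}\bigr).
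\]
When every $n_{ij}\le1$, the reciprocal of the nonzero root is the share of estimated influence between friends of friends that falls on recorded links. This is a capture--recapture estimate in which the experiment supplies the second capture.

\subsection{Identification}

For $\ell>L$, the placebo curve has mean zero at $x=1/r$. Being a polynomial, its mean could have further roots beyond that point, so this moment condition alone is not enough. We also use the shape restriction in Proposition~\ref{prop:bias}(b): after rescaling, the curve must descend to its zero. For $x\in[1,1/r_0]$, put $\widehat g_\ell(x)=x^{-\ell}\widehat h_\ell(x)$ and
\begin{equation}\label{eq:V}
V_\ell(x)=\max\Bigl\{|\widehat g_\ell(x)|,\ \tfrac12\max_{1\le x_1\le x_2\le x}\bigl(\widehat g_\ell(x_2)-\widehat g_\ell(x_1)\bigr)\Bigr\}.
\end{equation}
Write $Z_\ell=\max_{1\le x\le1/r_0}|\widehat h_\ell(x)-\bar h_\ell(rx)|$ for the sampling error.

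\begin{prop}\label{prop:id}
Let Assumptions~\ref{as:outcome} and~\ref{as:noise} hold and let $\ell>L$. Then $V_\ell(1/r)\le Z_\ell$. If also $S_{k,\ell}\ge b>0$, then
\[
|rx-1|^k\le C\bigl(V_\ell(x)+Z_\ell\bigr)\qquad\text{for all }x\in[1,1/r_0].
\]
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:id}.
\end{proof}

The proof is deterministic, and it applies with $Z_\ell=0$ when $\widehat h_\ell$ is replaced by its expectation. The population criterion therefore vanishes only at $1/r$, which identifies both $p$ and $\mu$.

\subsection{Estimation}

For a chosen $\ell>L$, let $\widehat x_\ell$ be the smallest minimizer of $V_\ell$. Our point estimators are $\widehat\mu(\widehat x_\ell)$ and $\widehat p_\ell=1-1/\widehat x_\ell$. They do not use $D$ or $\lambda$.

Confidence intervals need no choice of $\ell$. Fix $\alpha\in(0,1/2)$, and let $K_1,K_2,\dots$ be the explicit constants in \eqref{eq:K} of Appendix~\ref{app:bias}. Set
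\[
\eta_\ell=K_\ell\sqrt{\frac{2^{\ell+1}}{\alpha N}},\qquad
\mathcal X_L=\bigl\{x\in[1,1/r_0]:\ V_\ell(x)\le\eta_\ell\text{ whenever }L<\ell<N\bigr\}.
\]
Let $I_p$ be the smallest interval containing $1-1/x$ for all $x\in\mathcal X_L$. Let $I_\mu$ be the smallest interval containing the points $\widehat\mu(x)\pm K_L\sqrt{2/(\alpha N)}$ for all $x\in\mathcal X_L$. Both intervals are empty if $\mathcal X_L$ is. We write $|I|$ for length.

\begin{prop}\label{prop:upper}
Let Assumptions~\ref{as:outcome} and~\ref{as:noise} hold.
\begin{enumerate}
\item[(a)] For every $N$, we have $\Prob(\mu\in I_\mu\text{ and }p\in I_p)\ge1-\alpha$.
\item[(b)] Suppose that $B_{m-1}=0$ and $S_{k,\ell}\ge b>0$ for some $m,k\geq 1$ and $\ell>L$. Then
\begin{align*}
\E|I_\mu|+\E|\widehat\mu(\widehat x_\ell)-\mu|&\le C\,N^{-\min(m,k)/(2k)},\\
\E|I_p|+\E|\widehat p_\ell-p|&\le C\,N^{-1/(2k)}.
\end{align*}
\end{enumerate}
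\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:est}.
\end{proof}

Since $B_0=0$, part (b) can always be applied with $m=1$. When $m\ge k>1$, the policy mean is estimated at the root-$N$ rate even though the miss rate is estimated more slowly.

The sets $\mathcal X_0\subseteq\mathcal X_1\subseteq\cdots$ can be computed without knowing the true range. An empty $\mathcal X_1$, for example, says that no miss rate explains the data by first-order spillovers alone. Let $\widehat L$ be the smallest $L'\ge0$ for which $\mathcal X_{L'}$ is nonempty.

\begin{prop}\label{prop:range}
Let Assumptions~\ref{as:outcome} and~\ref{as:noise} hold with $L$ unknown. Then $\Prob(\widehat L>L)\le\alpha/2$. If also $S_{0,L}\ge b>0$ and $S_{k,\ell}\ge b$ for some $k\geq1$ and $\ell>L$, then $\Prob(\widehat L<L)\le C/N$.
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:est}.
\end{proof}

Thus $\widehat L$ is a valid lower confidence bound for the range despite missed and false links. When there is influence at distance $L$ and there are detours, it equals $L$ with probability at least $1-\alpha/2-C/N$.

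\subsection{Optimality}

Our intervals reduce the data to a few curves. We now show that no other use of the data improves the rate. For $k\in\{1,2,\dots,\infty\}$, consider the following condition.

\medskip
\noindent\textbf{Condition $\mathrm{Cut}(k,n_0)$.} Whenever $j$ is an influencer of $i$ and $R\subseteq G$ has fewer than $k$ links, either $d_{G\setminus R}(i,j)\le L$, or $i$ and $j$ lie in different components of $G\setminus R$, one of which has at most $n_0$ subjects.
\medskip

In words, fewer than $k$ deletions can break the range only by detaching a small group. For $k=1$ the condition always holds.

A lower bound for a single population must rule out procedures that read the true network off the subjects' labels. We therefore average over a uniformly random relabeling of the subjects, and write $\overline\E$ for the resulting expectation. For procedures that ignore labels, such as ours, $\overline\E=\E$.

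\begin{prop}\label{prop:lower}
Fix $k\in\{1,2,\dots,\infty\}$, integers $m,n_0\ge1$, and $b,\gamma,p>0$. There are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Take any population with miss rate $p$, constant $q_e=q\le\lambda/N$, and binary outcomes with $\gamma\le f_i\le1-\gamma$, that satisfies $\mathrm{Cut}(k,n_0)$.
\begin{enumerate}
\item[(a)] If an interval $I$ covers the miss rate with probability at least $1-\alpha$ in every population, then in this one $\overline\E|I|\ge c\,N^{-1/(2k)}$.
\item[(b)] Suppose also that $B_m\ge b$. If an interval $I$ covers the policy mean with probability at least $1-\alpha$ in every population, then in this one $\overline\E|I|\ge c\,N^{-\min(m,k)/(2k)}$.
\end{enumerate}
For $k=\infty$, both bounds are read as $\overline\E|I|\ge c$.
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

The proof deletes a fraction $\varepsilon$ of the true links and lowers the miss rate to compensate, which leaves the law of $\Gt$ unchanged. Influence that is now out of range must be removed, and this moves the policy mean by at least order $\varepsilon^m$. Removing influence between subjects who remain in the same part of the network affects a fraction $O(\varepsilon^k)$ of subjects, which is hard to detect when $N\varepsilon^{2k}$ is small. Removing influence to and from detached groups can affect many more subjects. That change is also hard to detect, because the data do not show where a detached group used to be attached.

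\section{Diffusion on lattices and in small groups}\label{sec:examples}

\paragraph{Contagion over several rounds.} Let $G$ be a square lattice on a large torus. Suppose the adoption probability rises by a fixed amount when some other subject within $L$ steps is treated. Two subjects $L$ steps apart along an axis are joined by a unique shortest path, and deleting one of its links makes their distance $L+2$. Hence $S_{1,L+2}\ge c$ and $S_{0,L}\ge c$. Every policy mean is estimable at the root-$N$ rate, and Proposition~\ref{prop:range} recovers $L$.

\paragraph{The cost of allowing a second step.} Now suppose outcomes are binary and follow the four-condition model
\[
f_i(t)=\tfrac15+\tfrac15t_i+\tfrac15\one\{\text{some neighbor of $i$ is treated}\}.
\]
The target is the mean under no exposure, $z=a=0$. The miss rate is positive and false links are uniform. Table~\ref{tab:rates} compares a researcher who assumes $L=1$ with one who is only willing to assume $L=2$.

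\begin{table}[h]
\centering
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$L=1$} & \multicolumn{2}{c}{$L=2$}\\
True network & $(m,k)$ & Length & $(m,k)$ & Length\\ \hline
Triangular lattice on a torus & $(1,1)$ & $N^{-1/2}$ & $(3,3)$ & $N^{-1/2}$\\
\quad with a triangle attached at each site & $(1,1)$ & $N^{-1/2}$ & $(2,3)$ & $N^{-1/3}$\\
\quad with a leaf attached at each site & $(1,1)$ & $N^{-1/2}$ & $(1,3)$ & $N^{-1/6}$\\
Disjoint triangles & $(1,1)$ & $N^{-1/2}$ & $(2,\infty)$ & $1$
\end{tabular}
\caption{Exact order of the shortest valid interval for the mean under no exposure. An attached triangle consists of the site and two new subjects.}
\label{tab:rates}
\end{table}

To check the entries, note that $\delta_i(A)>0$ exactly when a true neighbor of $i$ is out of range in $A$. For $L=1$, deleting one link of a triangle puts its endpoints at distance two. For $L=2$, adjacent lattice sites $i$ and $j$ are joined by three link-disjoint paths of length at most two. Deleting the first link of each, starting from $i$, makes their distance three. An attached leaf can be cut off by one deletion and a member of an attached triangle by two. The endpoints of these attached links are joined by no path longer than two. So $\mathrm{Cut}(3,2)$ holds in the first three rows, and $\mathrm{Cut}(\infty,2)$ holds in the last.

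\paragraph{Every rational exponent.} Fix $1\le m\le k$, $L=2$ and $a\ne\pi$. Take equally many disjoint copies of two groups. The first has two hubs with $m$ common neighbors. The second has two hubs with $k$ common neighbors and an additional path of length three between them. Outcomes are binary, with $f_i(t)=(1+t_j)/3$ when $i$ and $j$ are the hubs of a group, and $f_i=1/2$ for all other subjects. Then $B_{m-1}=0$, $B_m\ge c$, $S_{k,3}\ge c$, and $\mathrm{Cut}(k,m+2)$ holds. With a positive miss rate and uniform false links, the optimal length is of exact order $N^{-m/(2k)}$.

\section{Discussion}\label{sec:discussion}

For monotone spillovers of finite range, detours in a sparse network allow a randomized experiment to take the place of a second network survey. The attainable precision depends on how many links must be missed to cause bias, relative to how many must be missed to produce a placebo effect.

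The results have limits. The miss rate must be common to all links, which excludes surveys that favor strong ties or cap the number of names. The critical values are explicit but far too conservative for practice, exact evaluation of \eqref{eq:extrap} can take time exponential in the size of a neighborhood, and we report no simulations. The lower bound concerns Bernoulli assignment without side information, so village identifiers or other designs may improve on it. It also does not settle networks in which a few deletions separate two large parts or leave only very long detours, as in locally tree-like graphs. Our intervals remain valid there, but we do not claim that they are shortest.

\begin{spacing}{1}
\begin{thebibliography}{99}
\bibitem[Airoldi and Christakis(2024)]{airoldi2024} Airoldi, E. M. and Christakis, N. A. (2024). Induction of social contagion for diverse outcomes in structured experiments in isolated villages. \emph{Science} 384, eadi5147.
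\bibitem[Aronow and Samii(2017)]{aronow2017} Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\bibitem[Athey et al.(2018)]{athey2018} Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact $p$-values for network interference. \emph{Journal of the American Statistical Association} 113, 230--240.
\bibitem[Balle et al.(2019)]{balle2019} Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. In \emph{Advances in Cryptology, CRYPTO 2019}.
\bibitem[Banerjee et al.(2013)]{banerjee2013} Banerjee, A., Chandrasekhar, A. G., Duflo, E. and Jackson, M. O. (2013). The diffusion of microfinance. \emph{Science} 341, 1236498.
\bibitem[Boucheron et al.(2013)]{boucheron2013} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
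\bibitem[Cai et al.(2015)]{cai2015} Cai, J., de Janvry, A. and Sadoulet, E. (2015). Social networks and the decision to insure. \emph{American Economic Journal: Applied Economics} 7(2), 81--108.
\bibitem[Chang et al.(2022)]{chang2022} Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. \emph{Journal of the American Statistical Association} 117, 361--374.
\bibitem[Cook and Stefanski(1994)]{cook1994} Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89, 1314--1328.
\bibitem[Egami and Tchetgen Tchetgen(2021)]{egami2021} Egami, N. and Tchetgen Tchetgen, E. J. (2021). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933.
\bibitem[Frank(1978)]{frank1978} Frank, O. (1978). Sampling and estimation in large social networks. \emph{Social Networks} 1, 91--101.
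\bibitem[Hardy et al.(2019)]{hardy2019} Hardy, M., Heath, R. M., Lee, W. and McCormick, T. H. (2019). Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.
\bibitem[Hayes and Levin(2026)]{hayes2026} Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.
\bibitem[Hu et al.(2022)]{hu2022} Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. \emph{Biometrika} 109, 1165--1172.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jackson et al.(2012)]{jackson2012} Jackson, M. O., Rodriguez-Barraquer, T. and Tan, X. (2012). Social capital and social quilts: Network patterns of favor exchange. \emph{American Economic Review} 102, 1857--1897.
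\bibitem[K\"uchenhoff et al.(2006)]{kuchenhoff2006} K\"uchenhoff, H., Mwalili, S. M. and Lesaffre, E. (2006). A general method for dealing with misclassification in regression: The misclassification SIMEX. \emph{Biometrics} 62, 85--96.
\bibitem[Lewbel et al.(2025)]{lewbel2025} Lewbel, A., Qu, X. and Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.
\bibitem[Li et al.(2026)]{li2026} Li, B., Wang, T. and Li, S. (2026). Graph misspecification in network interference: Robustness of the PC balancing estimator. arXiv:2612.17582.
\bibitem[Li et al.(2021)]{li2021} Li, W., Sussman, D. L. and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. arXiv:2105.04518.
\bibitem[Low(1997)]{low1997} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.
\bibitem[Rotnitzky et al.(2000)]{rotnitzky2000} Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
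\bibitem[Xu and Forastiere(2026)]{xu2026} Xu, Q. and Forastiere, L. (2026). Higher-order spillover effects under partial interference. arXiv:2607.12855.
\end{thebibliography}
\end{spacing}

\appendix

\section{Bias and Sampling Error}\label{app:bias}

For a network $A$, let $E^A_\rho(i)$ be the set of its links with an endpoint at $A$-distance less than $\rho$ from $i$. Every path in $A$ that starts at $i$ and has length at most $\rho$ lies in $E^A_\rho(i)$. In $G$, this set and the ball of radius $\rho$ each have at most $(D+1)^\rho$ elements.

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(a) Put $R_i=E^G_L(i)\setminus G_s$. The $L$-step neighborhood of $i$ in $G_s$ contains the one in $G\setminus R_i$, so $\delta_i(G_s)\le\delta_i(G\setminus R_i)$. The right side is at most one, and it is zero unless $|R_i|\ge m$. That event has probability at most $C(1-s)^m$.

(b) We have
\[
\bar h_\ell(s)=\frac1N\sum_{i\ne j}\beta_{ij}\,\Prob\bigl(d_{G_s}(i,j)=\ell\bigr).
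\]
For $s<s'$, obtain $G_s$ from $G_{s'}$ by keeping each link with probability $s/s'$. If $d_{G_{s'}}(i,j)=\ell$, a chosen shortest path survives with probability $(s/s')^\ell$, and then the distance is still $\ell$. Since $\beta_{ij}\ge0$, this gives $\bar h_\ell(s)\ge(s/s')^\ell\bar h_\ell(s')$. Also $G_1\supseteq G$, so $\beta_{ij}>0$ implies $d_{G_1}(i,j)\le L$.

(c) Take a pair counted in $S_{k,\ell}$, a corresponding set $R$, and a path of length $\ell$ between them in $G\setminus R$. Consider three independent events: $G_s$ contains the path; $G_s$ contains no link of $R$; and $G_s\setminus G$ has no link with an endpoint within $G$-distance $\ell$ of $i$. If the last two hold, every path from $i$ in $G_s$ of length at most $\ell$ lies in $G\setminus R$. So all three together give $d_{G_s}(i,j)=\ell$. Since $sq_e/r\le1/2$, and $1-u\ge e^{-2u}$ for $u\in[0,1/2]$, their joint probability is at least
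\[
s^\ell(1-s)^k\exp\{-2\lambda(D+1)^\ell/r_0\}.\qedhere
\]
\end{proof}

We next define the constants in the critical values. Let $\kappa=1/\min(\pi,1-\pi)$, $\Gamma=\kappa(1+4/r_0)$ and $\Lambda=D+\lambda$. For $u\ge1$, set $\Psi_0(u)=1$ and $\Psi_n(u)=\exp\{\Lambda(u\Psi_{n-1}(u)-1)\}$. Put
\begin{equation}\label{eq:K}
K_\rho=6\,\Gamma^2\,\Psi_{2\rho}(16\Gamma^4)\,\bigl((D+1)^\rho+\Lambda\bigr).
\end{equation}

\begin{lemma}\label{lem:moment}
Let Assumptions~\ref{as:outcome} and~\ref{as:noise} hold. Let $(\widehat T,\bar T)$ be $(\widehat\mu,\bar\mu)$ with $\rho=L$, or $(\widehat h_\rho,\bar h_\rho)$ with $\rho\ge L$. Then
\begin{equation}\label{eq:sup}
\E\max_{1\le x\le1/r_0}|\widehat T(x)-\bar T(rx)|^2\le K_\rho^2/N,
\end{equation}
and for every $n\ge0$,
\begin{equation}\label{eq:deriv}
|\bar T^{(n)}(s)|\le n!\,K_\rho\qquad\text{for }0\le s\le r/r_0.
\end{equation}
\end{lemma}

\begin{proof}
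\emph{Neighborhood sizes.} Let $A$ be a random network with independent links and expected degrees at most $\Lambda$, and fix a subject $v$. Let $\nu_0=1$. For $h\geq1$, let $\nu_h$ count the links whose nearer endpoint is at distance $h-1$ from $v$. At most $\nu_h$ subjects are at distance $h$. Given all pairs with an endpoint at distance less than $h$, the count $\nu_{h+1}$ is a sum of independent Bernoulli variables with total mean at most $\Lambda\nu_h$. For $w\ge1$, the conditional mean of $w^{\nu_{h+1}}$ is therefore at most $\exp\{\Lambda(w-1)\nu_h\}$. Iterating from $h=n-1$ down to $h=0$ gives
\begin{equation}\label{eq:ball}
\E\,u^{|E^A_n(v)|}=\E\,u^{\nu_1+\dots+\nu_n}\le\Psi_n(u).
\end{equation}
Below, $\Psi$ stands for $\Psi_{2\rho}(16\Gamma^4)$.

\emph{Individual terms.} Write $\widehat T[A]=N^{-1}\sum_iy_i\phi_i(A,t)$. The weight $\phi_i$ depends only on $E^A_\rho(i)$ and on the treatments within $A$-distance $\rho$ of $i$. It satisfies $|\phi_i|\le\kappa^{1+|E^A_\rho(i)|}$. Let $E_i=E^{\Gt}_\rho(i)$. Summing out the links outside $E_i$ in \eqref{eq:extrap} gives $\widehat T(x)=N^{-1}\sum_i\xi_i$, where
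\[
\xi_i=y_i\sum_{A\subseteq E_i}x^{|A|}(1-x)^{|E_i|-|A|}\phi_i(A,t).
\]
For complex $x$ with $|x|\le2/r_0$, we get $|\xi_i|\le\Gamma^{1+|E_i|}$. By \eqref{eq:ball}, $|\bar T|\le\Gamma\Psi\le K_\rho$ on the disc of radius $2r/r_0$. Since $r/r_0\ge1$, Cauchy's estimate on unit discs gives \eqref{eq:deriv}.

\emph{Variance.} Fix such an $x$. The Efron--Stein inequality bounds the variance of a function of independent inputs by half the sum, over inputs, of the mean squared change when that input is resampled \citep[Theorem 3.1]{boucheron2013}. We apply it to the real and imaginary parts of $\sum_i\xi_i$.

Resampling $(t_v,U_v)$ affects only the terms with $d_{\Gt}(i,v)\le\rho$ or $d_G(i,v)\le\rho$. Let $n=|E^{\Gt}_{2\rho}(v)|$. There are at most $1+n\le2^n$ terms of the first kind, each bounded by $\Gamma^{1+n}$. The terms of the second kind form a fixed set of size at most $(D+1)^\rho$. By \eqref{eq:ball} and the triangle inequality, the mean squared change is at most $16\Gamma^2\Psi(D+1)^{2\rho}$.

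For a pair $e=\{u,v\}$, let $A=\Gt\setminus\{e\}$ and $n=|E^A_{2\rho}(u)|+|E^A_{2\rho}(v)|$. Switching $e$ affects only subjects at $A$-distance less than $\rho$ from $\{u,v\}$. There are at most $2+n$ of them, and each has $|E_i|\le1+n$ whether or not $e$ is present. The change is thus at most $2(2+n)\Gamma^{2+n}\le4\Gamma^2(2\Gamma)^n$. This bound is independent of the status of $e$. Its second moment is at most $16\Gamma^4\Psi$, by \eqref{eq:ball} and Cauchy--Schwarz. Resampling switches $e$ with probability at most $2\Prob(e\in\Gt)$, and these probabilities sum to at most $N\Lambda$. Altogether,
\[
\E|\widehat T(x)-\bar T(rx)|^2\le8\Gamma^4\Psi\bigl((D+1)^{2\rho}+\Lambda\bigr)/N .
\]
By Cauchy's integral formula, the modulus of a polynomial on $|x|\le1/r_0$ is at most twice its average modulus on the circle $|x|=2/r_0$. Squaring and taking expectations gives \eqref{eq:sup}.
\end{proof}

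\section{Proof of Identification}\label{app:id}

We prove Proposition~\ref{prop:id}. Let $g(x)=x^{-\ell}\bar h_\ell(rx)$, so that $|\widehat g_\ell-g|\le Z_\ell$ on $[1,1/r_0]$. By Proposition~\ref{prop:bias}(b), $g$ is nonincreasing on $[1,1/r]$ and $g(1/r)=0$. Hence $V_\ell(1/r)\le Z_\ell$.

Now assume $S_{k,\ell}\ge b$. Fix $x$, and put $s=rx$ and $\zeta=V_\ell(x)+Z_\ell$.

\medskip\noindent\textbf{Case 1: $s\le1$.} Proposition~\ref{prop:bias}(c) gives $c\,r_0^\ell\,b\,(1-s)^k\le g(x)\le\zeta$, as required.

\medskip\noindent\textbf{Case 2: $s>1$.} For $x'\in[1/r,x]$, the definition \eqref{eq:V} gives
\[
\widehat g_\ell(x)-2V_\ell(x)\le\widehat g_\ell(x')\le\widehat g_\ell(1/r)+2V_\ell(x).
\]
Since $|\widehat g_\ell(x)|\le V_\ell(x)$ and $|\widehat g_\ell(1/r)|\le Z_\ell$, it follows that $|g(x')|\le3\zeta$. Therefore
\begin{equation}\label{eq:flat}
|\bar h_\ell(u)|\le3r_0^{-\ell}\zeta\qquad\text{for all }u\in[1,s].
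\end{equation}

We transfer this bound to the left of $1$, where Proposition~\ref{prop:bias}(c) applies. Let $Q(v)$ be the Taylor polynomial of degree $k$ of $\bar h_\ell(1+v)$ at $v=0$. By \eqref{eq:deriv}, the remainder is at most $K_\ell|v|^{k+1}$ whenever $1+v\in[0,r/r_0]$. For any $\tau>0$, Lagrange interpolation at $0,\tau/k,\dots,\tau$ gives $|Q(-\tau)|\le C\max_{[0,\tau]}|Q|$, with $C$ depending only on $k$. For $0<\tau\le\min(s-1,1/2)$, we conclude from \eqref{eq:flat} that
\[
c\,\tau^k\le\bar h_\ell(1-\tau)\le C\zeta+C\tau^{k+1}.
\]
Choose a constant $\tau_0\le1/2$ with $C\tau_0\le c/2$, and take $\tau=\min(s-1,\tau_0)$. Then $\tau^k\le C\zeta$. Finally $s-1\le\tau/(r_0\tau_0)$, because $s\le1/r_0$. This completes the proof. \qed

\section{Proofs for Estimation}\label{app:est}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $Z_\mu=\max_{1\le x\le1/r_0}|\widehat\mu(x)-\bar\mu(rx)|$.

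(a) By \eqref{eq:sup} and Markov's inequality, $\Prob(Z_\ell>\eta_\ell)\le\alpha2^{-\ell-1}$ for each $\ell>L$. Proposition~\ref{prop:id} and a union bound give
\begin{equation}\label{eq:cover}
\Prob(1/r\notin\mathcal X_L)\le\alpha/2 .
\end{equation}
Likewise, $Z_\mu\le K_L\sqrt{2/(\alpha N)}$ with probability at least $1-\alpha/2$. Since $\bar\mu(1)=\mu$, both intervals cover with probability at least $1-\alpha$.

(b) Let $m'=\min(m,k)$, so that $B_{m'-1}=0$. By Proposition~\ref{prop:bias}(a), the polynomial $\bar\mu-\mu$ has a zero of order at least $m'$ at $1$. Then \eqref{eq:deriv} gives $|\bar\mu(s)-\mu|\le K_L|s-1|^{m'}$ on all of $[0,r/r_0]$. Combining this with Proposition~\ref{prop:id}, for every $x\in[1,1/r_0]$,
\begin{align*}
|\widehat\mu(x)-\mu|&\le Z_\mu+C\bigl(V_\ell(x)+Z_\ell\bigr)^{m'/k},\\
|1-1/x-p|\le|rx-1|&\le C\bigl(V_\ell(x)+Z_\ell\bigr)^{1/k}.
\end{align*}
We have $V_\ell(x)\le\eta_\ell$ for $x\in\mathcal X_L$, and $V_\ell(\widehat x_\ell)\le V_\ell(1/r)\le Z_\ell$. Each of $\eta_\ell$, $\E Z_\ell$ and $\E Z_\mu$ is at most $CN^{-1/2}$. Both exponents are at most one, so Jensen's inequality finishes the proof.
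\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
The first claim follows from \eqref{eq:cover}. If $\widehat L<L$, there is some $x\in\mathcal X_{L-1}$. It satisfies $V_\ell(x)\le\eta_\ell$ and $|\widehat h_L(x)|\le r_0^{-L}\eta_L$. Proposition~\ref{prop:bias}(c), applied with no deletions, gives $\bar h_L(1)\ge cb$. Using \eqref{eq:deriv} and then Proposition~\ref{prop:id},
\[
cb\le|\bar h_L(rx)|+K_L|rx-1|\le r_0^{-L}\eta_L+Z_L+C(\eta_\ell+Z_\ell)^{1/k}.
\]
For large $N$, this forces $\max(Z_L,Z_\ell)$ to exceed a positive constant. By \eqref{eq:sup}, that has probability at most $C/N$. Enlarging $C$ covers the remaining values of $N$.
\end{proof}

\section{Proof of Optimality}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Constants may now depend on $p$, $\gamma$ and $n_0$ as well. We write $\mathrm{TV}$ for total variation distance.

\paragraph{Step 1: Construction.}
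Define $r_1$ by $p=(1-r_1)(1-q)$. Then $r_1\ge r-q\ge r_0/2$ and $1-r_1\ge p$. The recorded network can be generated in two stages. First keep each true link with probability $r_1$, obtaining a network $H$. Then add every pair independently with probability $q$. The second stage will be the same in all models below, and it cannot increase total variation. It therefore suffices to compare the laws of the randomly relabeled $(H,t,y)$. Model 0 is the given population.

Let $0<\varepsilon\le p/2$. Form $R^*$ by selecting each link of $G$ independently with probability $\varepsilon$, and put $G'=G\setminus R^*$. In Models 1 and 2, the network $H$ keeps each link of $G'$ with probability $r_1/(1-\varepsilon)$. Its marginal law is the same as in Model 0.

Call the vertex set of a component of $G'$ a \emph{fragment} if it has at most $n_0$ subjects and is not the vertex set of a component of $G$. Partition the subjects into \emph{blocks}: each fragment is a block, and all remaining subjects form the main block. Let $J_i$ be the set of influencers $j$ of $i$ that lie in the same block as $i$ and have $d_{G'}(i,j)>L$. We claim that
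\begin{equation}\label{eq:damage}
J_i\ne\emptyset\quad\Longrightarrow\quad|R^*\cap E^G_L(i)|\ge k .
\end{equation}
Indeed, let $j\in J_i$ and $R=R^*\cap E^G_L(i)$. Then $d_{G\setminus R}(i,j)>L$. If $|R|<k$, condition $\mathrm{Cut}(k,n_0)$ places one of $i,j$ in a component of $G\setminus R$ that has at most $n_0$ subjects and omits the other. The same is then true in $G'$. Since $i$ and $j$ are connected in $G$, that component of $G'$ is a fragment. So $i$ and $j$ lie in different blocks, a contradiction.

Draw independent copies of the treatment vector: one called $t^0$, one for the main block, and one for each possible fragment. Define two sets of responses.
\begin{itemize}
\item In Model 1, $f^1_i(t)$ is $f_i$ evaluated with $t_j$ replaced by $t^0_j$ for each $j\in J_i$.
\item In Model 2, $f^2_i(t)$ is $f^1_i$ evaluated with every coordinate outside the block of $i$ replaced by the corresponding coordinate of that block's copy.
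\end{itemize}
Outcomes are conditionally independent Bernoulli variables with these means.

Given $R^*$ and the copies, $f^2_i$ is monotone in others' treatments and depends only on treatments within $G'$-distance $L$. Model 2 is therefore a mixture of populations that satisfy Assumptions~\ref{as:outcome} and~\ref{as:noise}. Each has network $G'$, false-link probability $q$, and miss rate $p'=(1-r_1/(1-\varepsilon))(1-q)$. Note that
\begin{equation}\label{eq:pgap}
p-p'=\frac{(r-q)\varepsilon}{1-\varepsilon}\ge r_0\varepsilon/2 .
\end{equation}
Model 1 serves only as an intermediate law. Let $P_0,P_1,P_2$ be the laws of the relabeled data.

\paragraph{Step 2: Models 0 and 1 are close.}
If $k=\infty$, then \eqref{eq:damage} gives $P_0=P_1$. Otherwise, we bound the distance before relabeling. Condition on $(H,t)$, which has the same law in both models. Under Model 0, $y$ has a product law. Under Model 1, it is a mixture over $(R^*,t^0)$. In this mixture, the links of $G\setminus H$ belong to $R^*$ independently, with probability $\varepsilon/(1-r_1)\le\varepsilon/p$.

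Take two conditionally independent draws of $(R^*,t^0)$, with resulting means $f_i'$ and $f_i''$ at the given $t$. Expanding the squared likelihood ratio shows that the conditional $\chi^2$ divergence satisfies
\[
1+\chi^2=\E\prod_{i}\left(1+\frac{(f_i'-f_i)(f_i''-f_i)}{f_i(1-f_i)}\right)\le\E\prod_i\bigl(1+\gamma^{-2}\one_{\mathcal A_i}\bigr).
\]
Here $\mathcal A_i$ is the event that both draws contain at least $k$ links of $E^G_L(i)$. The inequality uses \eqref{eq:damage} and the fact that each factor is nonnegative. We have $\Prob(\mathcal A_i)\le C\varepsilon^{2k}$.

Since degrees are bounded, the subjects can be split into a bounded number $J$ of classes within which the sets $E^G_L(i)$ are disjoint. The events $\mathcal A_i$ are independent within a class. H\"older's inequality across classes gives
\[
1+\chi^2\le\prod_i\Bigl(\E\bigl(1+\gamma^{-2}\one_{\mathcal A_i}\bigr)^J\Bigr)^{1/J}\le\exp(CN\varepsilon^{2k}).
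\]
Consequently
\begin{equation}\label{eq:tv01}
\mathrm{TV}(P_0,P_1)\le\bigl(\exp(CN\varepsilon^{2k})-1\bigr)^{1/2}.
\end{equation}

\paragraph{Step 3: Models 1 and 2 are close.}
We show that, for every $N$,
\begin{equation}\label{eq:tv12}
\mathrm{TV}(P_1,P_2)\le C\sqrt\varepsilon .
\end{equation}
We use the following standard smoothing fact.

\begin{lemma}\label{lem:smooth}
Consider $n\geq0$ independent variables on a finite set $\Omega$, each taking every value with probability at least $\omega>0$. Let $W\in\mathbb Z^\Omega$ be their vector of counts. If the entries of $v\in\mathbb Z^\Omega$ sum to zero, then $\mathrm{TV}(W,W+v)\le\|v\|_1/\sqrt{\omega(n+1)}$.
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to move one count from a value $\sigma$ to another value $\sigma'$. Each variable can be generated so that, with probability $2\omega$, it is a fair coin flip between $\sigma$ and $\sigma'$. Condition on which $n'$ variables are coin flips and on the values of the others. The distance between a $\mathrm{Bin}(n',1/2)$ law and its unit shift equals its largest atom, which is at most $(n'+1)^{-1/2}$. Now apply Jensen's inequality and the bound
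\begin{equation}\label{eq:binom}
\E\frac1{1+\mathrm{Bin}(n,u)}=\frac{1-(1-u)^{n+1}}{(n+1)u}\le\frac1{(n+1)u}
\end{equation}
with $u=2\omega$.
\end{proof}

\emph{A coupling.} Call $(t_i,y_i)$ the \emph{mark} of subject $i$, and let $\mathcal E=(R^*,H,t^0)$. Given $\mathcal E$, the marks of different blocks are independent in Model 2, and the marks of each single block have the same law as in Model 1. We can therefore generate Model 2 from Model 1 by keeping the marks of the main block and redrawing those of each fragment independently from their law given $\mathcal E$.

After uniform relabeling, the law of the data depends only on the isomorphism class of the marked network $H$. This class is determined by the number of marked components of each kind. Every component of $H$ lies within one block.

Call a connected subgraph of $G$ with at most $n_0$ vertices a \emph{piece}. Pieces need not be induced, and single vertices count. They fall into a bounded number of isomorphism types $F$. Let $M_F\ge1$ be the number of pieces of type $F$, and fix an isomorphism from each to $F$. The marks on such a piece are then an element of the finite set $\Omega_F=(\{0,1\}^2)^{V(F)}$, where $V(F)$ is the vertex set of $F$.

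\emph{Redrawing changes the counts little.} Consider the type-$F$ components of $H$ that lie inside fragments. Let $X_F$ and $X_F'$ in $\mathbb Z^{\Omega_F}$ count their mark patterns before and after redrawing. Given $\mathcal E$, these vectors have the same total and the same mean. In each vector, the pattern on one component is conditionally independent of the patterns on all but a bounded number of others. For $X_F$, this holds because pieces more than $2L$ apart in $G$ have independent marks. For $X_F'$, it holds because fragments are redrawn independently.

A piece can lie inside a fragment only if some link of $R^*$ has an endpoint within $G$-distance $n_0$ of it. This has probability at most $C\varepsilon$. The expected number of components counted is thus at most $C\varepsilon M_F$, and summing conditional variances gives
\begin{equation}\label{eq:shift}
\E\|X_F-X_F'\|_1^2\le C\varepsilon M_F .
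\end{equation}

\emph{Other components mask the change.} By greedy selection, fix a deterministic family of at least $cM_F$ pieces of type $F$ whose mutual $G$-distances exceed $2(L+n_0+1)$. Call a member a \emph{decoy} if it is a component of $H$ and no link of $R^*$ has an endpoint within $G$-distance $n_0$ of it. Decoys are determined by $\mathcal E$ and lie in the main block.

Each link of $G$ is independently in $H$ with probability $r_1\ge r_0/2$, and outside $H\cup R^*$ with probability $1-r_1-\varepsilon\ge p/2$. Whether a member is a decoy depends on a bounded set of links, and these sets are disjoint for different members. So members are decoys independently, each with probability at least $c$. If $n_F$ is the number of decoys, stochastic domination and \eqref{eq:binom} give
\begin{equation}\label{eq:decoys}
\E(n_F+1)^{-1}\le C/M_F .
\end{equation}

Given $\mathcal E$, the probability of a configuration of marks in Model 1 is $\prod_i\Prob(t_i)\prod_i\Prob(y_i\mid t,\mathcal E)$. Each factor is at least $\min(\gamma,\pi,1-\pi)$ and involves only marks within $G$-distance $L$ of $i$. Hence each factor involves at most one type-$F$ decoy, and each decoy enters a bounded number of factors. Now condition further on the redrawn marks and on all Model 1 marks outside the type-$F$ decoys. The decoys' patterns are then independent, and each takes every value in $\Omega_F$ with probability at least $c$. The vectors $X_F$ and $X_F'$ are fixed by this conditioning.

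\emph{Combining the bounds.} Pass from Model 1 to Model 2 by substituting the redrawn marks one type $F$ at a time. Under the conditioning just described, the isomorphism classes before and after the substitution for $F$ are the same function of $W+X_F$ and of $W+X_F'$, where $W$ counts the decoys' patterns. By Lemma~\ref{lem:smooth}, Cauchy--Schwarz, \eqref{eq:shift} and \eqref{eq:decoys}, the total variation distance for this substitution is at most
\[
C\,\E\frac{\|X_F-X_F'\|_1}{\sqrt{n_F+1}}\le C\sqrt{\varepsilon M_F}\,\sqrt{1/M_F}=C\sqrt\varepsilon .
\]
Summing over types proves \eqref{eq:tv12}.

\paragraph{Step 4: The policy means are far apart.}
Let $\mu'$ be the policy mean of the random population in Model 2. In $f^2_i$, influencers within $G'$-distance $L$ enter through their actual treatments. All other influencers enter through independent Bernoulli$(\pi)$ copies. Therefore $\E[\mu'\mid R^*]=N^{-1}\sum_i\mu_i[G']$.

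The nonzero differences $\mu_i-\mu_i[G']$ all have the same sign. With probability at least $\varepsilon^m$, the set $R^*$ contains a fixed maximizer for subject $i$ in \eqref{eq:B}, and further deletions cannot reduce $\delta_i$. Hence
\[
|\E\mu'-\mu|=\frac1N\sum_i\E\,\delta_i(G')\ge\varepsilon^mB_m .
\]
The contribution of subject $i$ to $\mu'$ depends only on the deletions, and the coordinates of the copies, within $G$-distance $L+n_0+1$ of $i$. So $\mathrm{Var}(\mu')\le C/N$. If $B_m\ge b$, Chebyshev's inequality gives
\begin{equation}\label{eq:mugap}
\Prob\bigl(|\mu'-\mu|<b\varepsilon^m/2\bigr)\le\frac{C}{N\varepsilon^{2m}} .
\end{equation}

\paragraph{Step 5: Lengths of intervals.}
Take $\varepsilon=c_0N^{-1/(2k)}$, or $\varepsilon=c_0$ if $k=\infty$. By \eqref{eq:tv01} and \eqref{eq:tv12}, a small enough constant $c_0$ makes $\mathrm{TV}(P_0,P_2)\le(1-2\alpha)/4$.

For part (a), coverage gives $P_0(p\in I)\ge1-\alpha$ and $P_2(p'\in I)\ge1-\alpha$. So under $P_0$, the interval contains both $p$ and $p'$ with probability at least $(1-2\alpha)/2$. The claim follows from \eqref{eq:pgap}.

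For part (b), first suppose $m<k$. Then $N\varepsilon^{2m}\to\infty$, so the right side of \eqref{eq:mugap} is at most $(1-2\alpha)/4$ for $N\ge N_0$. Under $P_2$, the interval therefore contains a point at distance at least $b\varepsilon^m/2$ from $\mu$ with probability at least $1-\alpha-(1-2\alpha)/4$. Under $P_0$, it contains both such a point and $\mu$ with probability at least $(1-2\alpha)/2$. Hence $\overline\E|I|\ge c\,\varepsilon^m$, as claimed.

Finally, suppose $m\ge k$. Keep $G$ and the error rates, and add $c_1N^{-1/2}$ to every $f_i$, with $0<c_1\le\gamma$. This gives a population whose policy mean is larger by $c_1N^{-1/2}$. Its $\chi^2$ divergence from Model 0 is at most $(1+c_1^2/(N\gamma^2))^N-1\le e^{c_1^2/\gamma^2}-1$. For small $c_1$, the argument for part (a) gives $\overline\E|I|\ge cN^{-1/2}$. \qed

\end{document}
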